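\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{From variational bounds to approximation schemes:\\ partition functions of dense and low threshold rank Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risteski (2016) used convex hierarchies to approximate the log-partition function of dense and low threshold rank Ising models, with an error proportional to the total interaction strength. We give deterministic algorithms that approximate the partition function itself to a factor $1+\epsilon$, at every constant temperature and with arbitrary external fields.

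The first runs in time $(e+n/K)^{O(K)}\mathrm{poly}(n/\epsilon)$, where $K=1+\frac12\|J\|_F^2$. It applies to every interaction matrix $J$, and extends to Markov random fields of any fixed order. It is polynomial for dense models and subexponential in the whole mean-field regime $K=o(n)$. The second runs in time $n^{O(r)}\mathrm{poly}(n/\epsilon)$, down to stretched exponentially small $\epsilon$, when $J$ has bounded norm, polynomially small rows, and $r$ eigenvalues above a fixed threshold less than $1$. It covers low threshold rank graphs of polynomial degree. Under the Exponential Time Hypothesis, the exponent of $n$ cannot be lowered to $o(K)$ or $o(r)$.
\end{abstract}

\section{Introduction}

An energy function $f:\{-1,1\}^n\to\R$ defines a distribution proportional to $e^{f(x)}$, and most inference tasks for it reduce to computing the \emph{partition function} $\Z=\sum_x e^{f(x)}$. The basic example is the \emph{Ising model}, $f(x)=\frac12x^\top Jx+\ip hx$, where $J$ is symmetric with zero diagonal.

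Markov chains estimate $\Z$ accurately when they mix, but they need randomness. Variational methods are deterministic and can work at low temperature, but their guarantees are coarse. \citet{R16} proved such guarantees for dense and for low threshold rank models: convex hierarchies find $\log\Z$ up to a small multiple of $J_T=\sum_{i,j}|J_{ij}|$. At constant temperature $J_T$ is of order $n$, so this leaves an exponentially large uncertainty in $\Z$.

Later work sharpened the error of the mean-field approximation \citep{JKM18,E20,A21}. \citet{JKR19} showed that Risteski's relaxation has error $o(n)$ in time $2^{o(n)}$ whenever $\|J\|_F^2=o(n)$, and extended this to higher order models. Accuracy $1+\epsilon$ at low temperature was reached by \citet{KLR22}, for Ising models with few eigenvalues outside an interval of length one. Their algorithm is randomized and specific to pairwise interactions. The closest deterministic schemes are confined to high temperature. \citet{Y26} treats the case $h=0$, $|J_{ij}|=O(1/n)$ and $\lambda_{\max}(J)\le1-\Omega(1)$, and \citet{YZ26} treat the uniqueness regime on graphs of unbounded degree. See also \citet{N26} for cut-based models on low threshold rank graphs.

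This paper makes two contributions. First, for all models of small Frobenius norm, we compute the gap between a variational bound and the truth deterministically and to any accuracy. This turns the guarantees of \citet{R16} and \citet{JKR19} into approximation schemes for $\Z$. Second, we give a scheme for low threshold rank models of polynomial degree, whose Frobenius norm can be a power of $n$. One reduction shows that both running times have the right exponent.

\section{Overview of results}

We begin with dense models. A \emph{Markov random field of order $q$} has energy $f(x)=\sum_{1\le|S|\le q}J_S\prod_{i\in S}x_i$. We measure its interactions by
\[
K=1+\sum_{|S|\ge2}n^{|S|-2}J_S^2 .
\]
The external fields do not enter $K$, and for an Ising model $K=1+\frac12\|J\|_F^2$.

\begin{thm}\label{t:dense}
Fix $q\ge2$. There is a deterministic algorithm which, given any Markov random field of order $q$ and $\epsilon\in(0,1)$, approximates $\log\Z$ within $\epsilon$ in time $(e+n/K)^{O(K)}(n/\epsilon)^{O(1)}$.
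\end{thm}

An Ising model is \emph{$\Delta$-dense} if $\Delta|J_{ij}|\le J_T/n^2$ for all $i,j$. The main theorem of \citet{R16} gives error $\gamma J_T$ in time $n^{O(1/(\Delta\gamma^2))}$. (His normalization of $J$ differs from ours by a factor $2$.)

\begin{cor}\label{c:dense}
For $\Delta$-dense Ising models and $\gamma,\epsilon\in(0,1)$, deterministic time $n^{O(1/(\Delta\gamma^2))}\epsilon^{-O(1)}$ suffices to approximate $\log\Z$ within $\epsilon$ if $\gamma J_T\le n$, and within $\gamma J_T$ otherwise.
\end{cor}

The entropy is at most $n\log2$, so an error above $n$ is already achieved by $\max f$. Thus, whenever the earlier guarantee says anything about entropy, its error $\gamma J_T$ can be replaced by $1/\mathrm{poly}(n)$ within the same time bound.

The condition $K=o(n)$ is the regime of \citet{JKR19}, who show that under Gap-ETH no subexponential algorithm reaches error $o(n)$ for $K=\Theta(n)$. Throughout that regime, Theorem~\ref{t:dense} improves their error from $o(n)$ to $1/\mathrm{poly}(n)$, still in time $2^{o(n)}$. By comparison, the randomized algorithm of \citet{KLR22} requires $q=2$, and its bound $n^{O(K)}$ is subexponential only for $K=o(n/\log n)$.

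Our second result depends only on the number of large positive eigenvalues. Write $J_i$ for the $i$-th row of $J$, $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|J\|$ for the operator norm.

\begin{thm}\label{t:rank}
Fix $\beta\ge1$ and $\kappa,\delta\in(0,\frac12]$. Consider Ising models with arbitrary fields such that $\|J\|\le\beta$ and $\max_i|J_i|\le n^{-\delta}$, and let $r$ be the number of eigenvalues of $J$ above $1-\kappa$. For $\exp(-n^{\delta/4})\le\epsilon<1$, a deterministic algorithm approximates $\log\Z$ within $\epsilon$ in time $n^{O(r)}(n/\epsilon)^{O(1/\delta)}$.
\end{thm}

A model is \emph{regular} if $\sum_j|J_{ij}|=J'$ for all $i$. In that case $\rank(\tau)$ denotes the number of eigenvalues of $A=(|J_{ij}|/J')$ that are at least $\tau$. \citet{R16} obtains error $\gamma nJ'$ in time $n^{\rank(\Omega(\gamma^2))/\Omega(\gamma^2)}$. In the next statement the threshold does not depend on the accuracy.

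\begin{cor}\label{c:rank}
Fix $J'>0$ and $\delta\in(0,\frac12]$. For regular Ising models with $J'\max_{i,j}|J_{ij}|\le n^{-2\delta}$, the conclusion of Theorem~\ref{t:rank} holds with $r\le64J'^4\rank\big(1/(8J'^2)\big)$.
\end{cor}

Finally, the exponents cannot be improved, even for much cruder approximations.

\begin{thm}\label{t:hard}
Assume the Exponential Time Hypothesis, and let $g$ be computable and nondecreasing. No algorithm approximates $\log\Z$ for Ising models with fields within $n^{1/16}$ in time $g(K)n^{o(K)}$. The same holds with $r$ in place of $K$, for the models of Theorem~\ref{t:rank} with $\beta=2$, $\kappa=\frac12$, $\delta=\frac1{32}$.
\end{thm}

\subsection{Outline of the techniques}

For Theorem~\ref{t:dense}, we find $O(K)$ directions that account for all the non-concavity of the mean-field problem. Cutting these directions into cells leaves one convex program per cell. Its solution is a product distribution, and we show that importance sampling from it has bounded second moment. The Gaussian decomposition, and importance sampling around a variational fixed point, follow \citet{KLR22}. In place of their spectral decomposition we use a triangular quadratic form, which exists for every order $q$ and leads to a martingale bound (Lemma~\ref{l:moment}).

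We then evaluate the importance sampling average without sampling (Lemma~\ref{l:phase}). This combines two known ideas. One is the greedy form of Maurey's sparsification \citep{B93}, which \citet{YZ26} use for deterministic counting. The other is that squaring lowers the degree of an exponential sum, as in \citet{V09}.

For Theorem~\ref{t:rank}, product distributions are too far from the model. We work instead with all cumulants up to a given order, as a hierarchy does with moments. A spin-flip identity in the spirit of \citet{C63} gives an exact equation for them. We show that its truncation at level $k$ is stable and has error $n^{O(1)-\Omega(\delta k)}$, and we solve it by Newton steps.

\section{Preliminaries}

Running times count operations on real numbers, including elementary functions, and symmetric matrices are diagonalized at polynomial cost. We do not track rounding errors. Constants in $O(\cdot)$ may depend on the parameters declared fixed. It suffices to obtain error $O(\epsilon)$ and to treat sufficiently large $n$.

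\subsection{Variational methods}

We extend $f$ multilinearly to $[-1,1]^n$. Let $\pi_m$ be the product distribution with mean $m\in(-1,1)^n$, and let $H(m)$ be its entropy. The Gibbs variational principle states that $\E_\mu f$ plus the entropy of $\mu$ is at most $\log\Z$ for every distribution $\mu$. In particular,
\begin{equation}\label{e:gibbs}
f(m)+H(m)\le\log\Z .
\end{equation}
Direct calculation gives $\nabla H(m)=-\operatorname{artanh}m$ and $\nabla^2H\preceq-I$, as well as
\begin{equation}\label{e:logpi}
-\log\pi_m(x)=H(m)+\ip{\nabla H(m)}{x-m}.
\end{equation}
We also use Hoeffding's lemma: $\E_{\pi_m}e^{s(x_i-m_i)}\le e^{s^2/2}$ for all real $s$.

\subsection{Deterministic averaging over product distributions}

Let $X_1,\dots,X_n$ be independent, each with a given distribution on at most $N$ values. A real function is \emph{$q$-local} if it is given as a sum of tables, each depending on at most $q$ variables. Tables on the same variables are always merged, so the description has size $(nN)^{O(q)}$.

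\begin{lem}\label{l:phase}
Fix $q\ge1$. For $q$-local $P$, one can compute $\E e^{\mathrm iP}$ within $\eta\in(0,1)$ in deterministic time $(nN/\eta)^{O(1)}$.
\end{lem}
\begin{proof}
We use induction on $q$. For $q=1$ the expectation factorizes. For $q\ge2$, write $P=\sum_tP_t$, where $P_t$ collects the tables whose first variable is $X_t$. Put
\[
G_0=1,\qquad G_t=\E_{X_t}\big[e^{\mathrm iP_t}G_{t-1}\big].
\]
Then $G_t$ is a function of $X_{t+1},\dots,X_n$, and $G_n=\E e^{\mathrm iP}$. Each update is linear and does not increase the $L^2$ norm.

Call $e^{\mathrm iR}$ an \emph{atom} if $R$ is $(q-1)$-local. We approximate $G_t$ by an average of $M=\lceil2n^2/\eta^2\rceil$ atoms. Fixing $X_t$ makes $P_t$ a $(q-1)$-local function. Hence the update turns an average of $M$ atoms into a convex combination $G=\sum_aw_a\psi_a$ of at most $MN$ atoms.

To return to $M$ atoms, start from $S=0$ and repeat the following $M$ times. Choose $a$ minimizing $\|S+\psi_a-G\|_{L^2}^2$ up to an additive $1$, and add $\psi_a-G$ to $S$. Since $|\psi_a|=1$,
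\[
\sum_aw_a\|S+\psi_a-G\|_{L^2}^2=\|S\|_{L^2}^2+1-\|G\|_{L^2}^2 .
\]
So at the end $\|S\|_{L^2}^2\le2M$, and the average of the chosen atoms is within $\sqrt{2/M}\le\eta/n$ of $G$. The errors of the $n$ updates add up to at most $\eta$.

Each squared norm above is a linear combination of the numbers $\E\psi_a\overline{\psi_b}$, with coefficients of total absolute value at most $4M^2$. It is therefore enough to know these numbers within $1/(8M^2)$. As $\psi_a\overline{\psi_b}$ is an atom, the induction hypothesis provides them in polynomial time.
\end{proof}

\begin{cor}\label{c:exp}
Fix $q$. Given a $q$-local $W$ and $\Lambda\ge1$ with $\max|W|\le\Lambda$ and $\E e^{2W}\le\Lambda$, one can compute $\E e^W$ within $\eta\in(0,1)$ in deterministic time $(nN\Lambda/\eta)^{O(1)}$.
\end{cor}
\begin{proof}
Let $e^T=2\Lambda/\eta$ and $\phi(s)=e^{T-|s-T|}$. Then $0\le e^s-\phi(s)\le e^{2s-T}$, so $\E\phi(W)$ is within $\eta/2$ of $\E e^W$. By Fourier inversion,
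\[
\E\phi(W)=e^T\int_\R\frac{e^{-\mathrm itT}\,\E e^{\mathrm itW}}{\pi(1+t^2)}\,dt .
\]
The integrand is at most $1/(1+t^2)$ in modulus and is $O(\Lambda+T)$-Lipschitz. A Riemann sum with $(\Lambda/\eta)^{O(1)}$ nodes, each evaluated by Lemma~\ref{l:phase}, gives the right side within $\eta/2$.
\end{proof}

\section{Correcting the variational approximation}

\subsection{Dense Ising models}

Here we prove Theorem~\ref{t:dense}. If $K>n$, summing over all configurations is fast enough, so assume $K\le n$. Set $J_S=0$ for $|S|>q$, and define a positive semidefinite matrix $Q$ by
\[
v^\top Qv=3\sum_{i}\sum_{U\not\ni i}n^{|U|}\Big(\sum_{j<i,\ j\notin U}J_{U\cup\{i,j\}}v_j\Big)^2 .
\]
Then $\tr Q\le3\binom q2K$. Since $\sum_{U\subseteq[n]}n^{-|U|}\le3$, Cauchy--Schwarz gives
\begin{equation}\label{e:tri}
\sum_i\Big(\sum_{j<i}\partial_i\partial_jf(\zeta^{(i)})\,v_j\Big)^2\le v^\top Qv
\qquad\text{for all }\zeta^{(1)},\dots,\zeta^{(n)}\in[-1,1]^n .
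\end{equation}
The Hessian of $f$ is symmetric with zero diagonal. So, everywhere on $[-1,1]^n$,
\begin{equation}\label{e:hess}
|v^\top\nabla^2f\,v|\le2|v|\sqrt{v^\top Qv}\le\tfrac14|v|^2+4v^\top Qv .
\end{equation}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $8Q$ above $\frac14$. Write $8Q=VV^\top+Q_0$, where the columns of $V$ are the corresponding orthogonal eigenvectors, scaled to length $\sqrt{\lambda_a}$. Then $0\preceq Q_0\preceq\frac14I$, and $d$, $\sum_a\lambda_a$ and $\tr Q_0$ are all $O(K)$. For each $u\in\mathbb Z^d$ we consider the program
\begin{equation}\label{e:prog}
\max_{m\in[-1,1]^n}\ \Phi_u(m),\qquad\Phi_u(m)=f(m)-\tfrac12|V^\top m-u|^2+H(m).
\end{equation}

\begin{lem}\label{l:solve}
The function $\Phi_u$ is concave. A point $m\in(-1,1)^n$ with $\sum_i|\partial_i\Phi_u(m)|\le1$ can be found in polynomial time.
\end{lem}
\begin{proof}
Let $g=\Phi_u-H$. By \eqref{e:hess}, $-O(K)I\preceq\nabla^2g\preceq\frac38I$. So $\Phi_u$ is the sum of $g-\frac12|m|^2$, which is $O(K)$-smooth and $\frac18$-strongly concave, and $H+\frac12|m|^2$, which is concave and separable. Proximal gradient ascent therefore finds, in polynomial time, a point $m'$ of the cube within any inverse polynomial distance $\eta$ of the maximizer $m^*$.

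The maximizer is interior, so $m^*=\tanh\nabla g(m^*)$. Put $m=\tanh\nabla g(m')$. Then $|m-m'|=O(K\eta)$, and $\nabla\Phi_u(m)=\nabla g(m)-\nabla g(m')$ has norm $O(K^2\eta)$. Take $\eta=n^{-3}$.
\end{proof}

Call this point $m_u$. For $x\in\{-1,1\}^n$ and $w\in[0,1]^d$, define the $q$-local function
\[
W_u(x,w)=f(x)-\tfrac12|V^\top x-u-w|^2-\log\pi_{m_u}(x)-f(m_u)-H(m_u).
\]

\begin{lem}\label{l:moment}
For every $w\in[0,1]^d$ we have $\E_{x\sim\pi_{m_u}}e^{2W_u(x,w)}\le e^{O(K)}$. Also, $\max|W_u|\le\mathrm{poly}(n,|u|)$.
\end{lem}
\begin{proof}
Write $m=m_u$, $\xi=x-m$ and $c=V^\top m-u$. Changing the coordinates from $m$ to $x$ one at a time gives
\[
f(x)=f(m)+\ip{\nabla f(m)}\xi+\ip a\xi,\qquad
a_i=\partial_if(x_1,\dots,x_{i-1},m_i,\dots,m_n)-\partial_if(m).
\]
By the mean value theorem and \eqref{e:tri}, $|a|^2\le\xi^\top Q\xi$. Expanding the square in $W_u$ and using \eqref{e:logpi},
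\[
W_u=\ip{\nabla\Phi_u(m)}\xi+\ip a\xi-\tfrac12|V^\top\xi|^2+\ip w{V^\top\xi}-\tfrac12|c-w|^2 .
\]
Every term is polynomially bounded, which proves the second claim. The first term is at most $2$, and $\ip w{V^\top\xi}\le d+\frac14|V^\top\xi|^2$. Since $4|a|^2\le\frac12|V^\top\xi|^2+\frac12\xi^\top Q_0\xi$, we get
\[
2W_u\le4+2d+\big(2\ip a\xi-4|a|^2\big)+\tfrac12\xi^\top Q_0\xi .
\]

The coefficient $a_i$ depends only on $x_1,\dots,x_{i-1}$. Applying Hoeffding's lemma to $x_n,\dots,x_1$ in turn gives $\E e^{4\ip a\xi-8|a|^2}\le1$. With $y$ an independent standard Gaussian vector, the same lemma gives
\[
\E e^{\xi^\top Q_0\xi}=\E e^{\sqrt2\,y^\top Q_0^{1/2}\xi}\le\E e^{y^\top Q_0y}=\det(I-2Q_0)^{-1/2}\le e^{2\tr Q_0}.
\]
By Cauchy--Schwarz, $\E e^{2W_u}\le e^{4+2d+\tr Q_0}=e^{O(K)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dense}]
Splitting a Gaussian integral into unit cubes gives
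\begin{equation}\label{e:cells}
(2\pi)^{d/2}\Z=\sum_{u\in\mathbb Z^d}\int_{[0,1]^d}\sum_xe^{f(x)-\frac12|V^\top x-u-w|^2}dw
=\sum_{u\in\mathbb Z^d}e^{f(m_u)+H(m_u)}\,\E e^{W_u},
\end{equation}
where $x\sim\pi_{m_u}$ and $w$ is uniform and independent of $x$. We keep only the cells in
\[
\mathcal U=\Big\{u\in\mathbb Z^d:\ \sum_au_a^2/\lambda_a\le\rho\Big\},\qquad\rho=3n+36d+48\log(1/\epsilon).
\]
To see that they suffice, fix $x$ and put $y=u+w-V^\top x$. A standard Gaussian $y$ satisfies $|y|^2\le2d+4\log(1/\epsilon)$ with probability at least $1-\epsilon$, because $\E e^{|y|^2/4}=2^{d/2}$. We have $\sum_a(V^\top x)_a^2/\lambda_a\le n$ and $\lambda_a>\frac14$. So on this event $\sum_au_a^2/\lambda_a\le3(n+4|y|^2+4d)\le\rho$. Thus $\mathcal U$ carries at least a $1-\epsilon$ fraction of \eqref{e:cells}.

With $s=K/n\le1$, the number of cells satisfies
\[
|\mathcal U|\le e^{s\rho}\prod_a\sum_{j\in\mathbb Z}e^{-sj^2/\lambda_a}
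\le e^{s\rho}s^{-d/2}\prod_a\big(1+\sqrt{\pi\lambda_a}\big)\le(e+n/K)^{O(K)}\epsilon^{-O(1)} .
\]
They can be listed coordinate by coordinate, in polynomial time per cell.

For $u\in\mathcal U$ we have $|u|\le\mathrm{poly}(n/\epsilon)$. Rounding $w$ to a grid with $\mathrm{poly}(n/\epsilon)$ points per coordinate therefore changes $W_u$ by at most $\epsilon$. After this rounding, Lemma~\ref{l:moment} and Corollary~\ref{c:exp} let us compute $\E e^{W_u}$ within $\epsilon/|\mathcal U|$, in time $(ne^K|\mathcal U|/\epsilon)^{O(1)}$. By \eqref{e:gibbs}, each prefactor in \eqref{e:cells} is at most $\Z$, so these errors add up to at most $\epsilon\Z$. We obtain $\Z$ up to a factor $1+O(\epsilon)$ in the stated time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:dense}]
Density gives $\|J\|_F^2\le J_T^2/(\Delta n^2)$. If $\gamma J_T\le n$, then $K\le1+1/(\Delta\gamma^2)$ and Theorem~\ref{t:dense} applies. Otherwise put $s=n/(\gamma J_T)<1$. The energy $sf$ obeys the same bound on $K$, so we can compute its log-partition function $F_s$ within $\frac14$. Both $F_s/s$ and $\log\Z$ lie between $\max f$ and $\max f+(n\log2)/s$. The total error is at most $(n\log2+\frac14)/s\le\gamma J_T$.
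\end{proof}

\subsection{Low threshold rank Ising models}

Most of the work for Theorem~\ref{t:rank} is the case $r=0$. In the next four lemmas we assume
\begin{equation}\label{e:sub}
J\preceq(1-\kappa)I,\qquad\|J\|\le\beta,\qquad\max_i|J_i|\le\sigma:=n^{-\delta}.
\end{equation}
We write $\E_z$ for expectation in the model with field $h+z$, and $\E=\E_0$. No bound will depend on $h$.

We first need a Poincar\'e inequality. We prove it by the standard method of squaring the generator of Glauber dynamics; see \citet{BCDP06}. Let $D_i\varphi$ be half the difference between the values of $\varphi$ at $x_i=1$ and at $x_i=-1$.

\begin{lem}\label{l:poincare}
For every $\varphi:\{-1,1\}^n\to\R$, we have $\Var\varphi\le\frac2\kappa\sum_i\E(D_i\varphi)^2$.
\end{lem}
\begin{proof}
Let $P_i\varphi=\varphi-\E[\varphi\mid x_{-i}]$ and $w_i=\Cov(x_i,\varphi\mid x_{-i})$. Each $P_i$ is an orthogonal projection, and $\E w_i^2\le\E(P_i\varphi)^2\le\E(D_i\varphi)^2$. We claim that for $i\ne j$ and $b=J_{ij}$,
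\begin{equation}\label{e:two}
\E[P_i\varphi\,P_j\varphi]+b\,\E[w_iw_j]\ge-O(b^2)\,\E\big[(P_i\varphi)^2+(P_j\varphi)^2\big].
\end{equation}

It suffices to prove this conditionally on all other spins. Let $p_{\pm\pm}$ be the conditional probabilities of $(x_i,x_j)$. Let $s_i,s_j\le1$ be the standard deviations, $\hat x_i,\hat x_j$ the standardized spins, and $\varrho$ their correlation. Each $p_{\pm\pm}$ is $1+O(b)$ times the product of its marginals, and $\Cov(x_i,x_j)=4p_{+-}p_{-+}(e^{4b}-1)$. Therefore
\[
\varrho=bs_is_j(1+O(b)),\qquad\Var(x_i\mid x_j)=s_i^2(1+O(b)).
\]
Up to a constant, $\varphi=\alpha_i\hat x_i+\alpha_j\hat x_j+\chi$, where $\chi$ is orthogonal to $1,x_i,x_j$. Put $\alpha^2=\alpha_i^2+\alpha_j^2$ and $\gamma^2=\E\chi^2$, with $\alpha,\gamma\ge0$. Then $P_i\varphi=\alpha_i(\hat x_i-\varrho\hat x_j)+\chi$, so
\[
\E[P_i\varphi\,P_j\varphi]=\gamma^2-\alpha_i\alpha_j\varrho(1-\varrho^2),\qquad\E(P_i\varphi)^2\ge(1-\varrho^2)\alpha_i^2 .
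\]
Moreover, $w_i=\alpha_i\Var(x_i\mid x_j)/s_i+\Cov(x_i,\chi\mid x_j)$ is within $O(|b|\alpha)+\gamma$ of the constant $\alpha_is_i$ in $L^2$, and likewise for $w_j$. The terms $b\alpha_i\alpha_js_is_j$ cancel on the left side of \eqref{e:two}, which is thus at least
\[
\gamma^2-O(b^2\alpha^2+|b|\alpha\gamma+|b|\gamma^2).
\]
Since $|b|\le\sigma$ is small, this is at least $-O(b^2\alpha^2)$. The claim follows.

Now sum \eqref{e:two} over $i\ne j$. With $P=\sum_iP_i$ and $\mathcal E=\E[\varphi P\varphi]=\sum_i\E(P_i\varphi)^2$,
\[
\E(P\varphi)^2\ge(1-O(\sigma^2))\mathcal E-\E[w^\top Jw]\ge(\kappa-O(\sigma^2))\mathcal E\ge\tfrac\kappa2\mathcal E .
\]
So every nonzero eigenvalue of $P$ is at least $\kappa/2$. The kernel of $P$ consists of the constants, and hence $\Var\varphi\le\frac2\kappa\mathcal E$.
\end{proof}

For a function $p$ of $z\in\R^n$, write its Taylor series at $0$ as $\sum_l\ip{p^{[l]}}{z^{\otimes l}}$, with symmetric tensors $p^{[l]}$. We bound such tensors by iterating the Poincar\'e inequality on Appell polynomials. This device is known from work on higher order concentration and on log-concave measures; compare \citet{GSS19}.

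\begin{lem}\label{l:taylor}
Let $R=1+\sqrt{2/\kappa}$ and $p(z)=\E_z\varphi$. Then $|p^{[l]}|\le R^l\sqrt{\Var\varphi}$ for all $l\ge1$.
\end{lem}
\begin{proof}
Expand $e^{\ip zx}/\E e^{\ip zx}=\sum_l\ip{A_l(x)}{z^{\otimes l}}$, with $A_l(x)$ symmetric. For a symmetric tensor $U$ of order $l$, let $A_U(x)=\ip{A_l(x)}U$, a polynomial on $\R^n$. If $l\ge1$, then $\E A_U=0$ and $\ip{p^{[l]}}U=\Cov(\varphi,A_U)$. So it suffices to prove $\|A_U\|_{L^2}\le R^l|U|$. This is clear for $l=0$.

Differentiating the generating function in $x_i$ multiplies it by $z_i$. Hence $\partial_i^jA_U=A_{U(i,j)}$, where $U(i,j)$ is $U$ with its first $j$ indices set to $i$. Note that $\sum_i|U(i,j)|^2\le|U|^2$. On the hypercube, Taylor's formula gives
\[
D_iA_U=\sum_{j=1}^l\frac{(-2x_i)^{j-1}}{j!}\,\partial_i^jA_U ,
\]
with coefficients at most $1$ in modulus. By Lemma~\ref{l:poincare}, Minkowski's inequality and induction,
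\[
\|A_U\|_{L^2}\le\sqrt{2/\kappa}\,\sum_{j=1}^lR^{l-j}|U|\le R^l|U| .\qedhere
\]
\end{proof}

Let $m(z)=\E_zx$ be the magnetization. By Lemma~\ref{l:poincare}, $\Var\ip{J_i}x\le2\sigma^2/\kappa\le1$. Therefore
\begin{equation}\label{e:coef}
|m_i^{[l]}|\le R^l,\qquad|(Jm)_i^{[l]}|\le R^l\qquad(l\ge1).
\end{equation}
As $m$ is real analytic, its Taylor series converges to it for $|z|<1/R$. It satisfies a closed equation.

\begin{lem}\label{l:flip}
Let $t_i(z)=\tanh y_i(z)$, where $y_i(z)=h_i+z_i+\frac12\int_{-1}^1(Jm)_i(z+sJ_i)\,ds$. Then
\[
\frac{1+t_i(z)}2\,m_i(z+J_i)+\frac{1-t_i(z)}2\,m_i(z-J_i)=t_i(z).
\]
\end{lem}
\begin{proof}
Let $\Z(z)$ be the partition function with field $h+z$, and $\Z_{-i}(z)$ the same with spin $i$ deleted. When $x_i=\pm1$, adding the field $\mp J_i$ cancels the interactions of spin $i$. So
\[
\Z(z\mp J_i)\,\frac{1\pm m_i(z\mp J_i)}2=e^{\pm(h_i+z_i)}\Z_{-i}(z).
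\]
Divide one identity by the other and use $\nabla\log\Z=m$. This gives $1+m_i(z-J_i)=e^{2y_i(z)}(1-m_i(z+J_i))$, which rearranges to the claim.
\end{proof}

We now truncate this equation. Set
\[
\theta=n^{-\delta/3},\qquad k=\Big\lceil\frac{6\log(n^3/\epsilon)}{\delta\log n}\Big\rceil .
\]
For large $n$, the assumption on $\epsilon$ gives $k\le n^{\delta/3}$. Also $2R\theta\le n^{-\delta/6}$, so $(2R\theta)^k\le\epsilon/n^3$.

A \emph{jet} is an $n$-tuple $p$ of polynomials in $z$ of degree at most $k$. Products and functions such as $\tanh$ act coordinatewise, followed by truncation of the Taylor series at degree $k$. These operations take time $n^{O(k)}$. We use two norms:
\[
\|p\|_2=\sum_{l\le k}\theta^l\Big(\sum_i|p_i^{[l]}|^2\Big)^{1/2},\qquad\|p\|_\infty=\sum_{l\le k}\theta^l\max_i|p_i^{[l]}| .
\]
Clearly $\|p\|_\infty\le\|p\|_2\le\sqrt n\|p\|_\infty$, and $\|Mp\|_2\le\|M\|\|p\|_2$ for a real matrix $M$. Symmetrizing a tensor does not increase its norm, so $\|pp'\|_*\le\|p\|_\infty\|p'\|_*$ for $*\in\{2,\infty\}$.

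For $|s|\le1$ define the shift $(S_sp)_i(z)=p_i(z+sJ_i)$. Contracting a tensor with $sJ_i$ multiplies its norm by at most $\sigma$. By the binomial theorem and $k\sigma/\theta\le\theta$,
\begin{equation}\label{e:shift}
\|(S_s-I)p\|_*\le\big((1+\sigma/\theta)^k-1\big)\|p\|_*\le2\theta\|p\|_* .
\end{equation}
The truncated equation is $\Psi(p)=0$, where
\[
Y(p)=h+z+\frac12\int_{-1}^1S_sJp\,ds,\qquad T(p)=\tanh Y(p),
\]
\[
\Psi(p)=p-T(p)+\sum_\pm\frac{1\pm T(p)}2\,(S_{\pm1}-I)p .
\]
Let $\Gamma_p$ be the diagonal matrix formed by the constant terms of $1-T(p)^2$. Since $0\preceq\Gamma_p\preceq I$, assumption \eqref{e:sub} shows that
\begin{equation}\label{e:res}
(I-\Gamma_pJ)^{-1}=I+\Gamma_p^{1/2}\big(I-\Gamma_p^{1/2}J\Gamma_p^{1/2}\big)^{-1}\Gamma_p^{1/2}J
\end{equation}
exists and has norm at most $1+\beta/\kappa$. The \emph{Newton step} is $\mathcal N(p)=p-(I-\Gamma_pJ)^{-1}\Psi(p)$.

\begin{lem}\label{l:newton}
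Let $\bar m$ be the Taylor polynomial of $m$ of degree $k$. If $\|p-\bar m\|_2\le\theta$, then
\[
\|\mathcal N(p)-\bar m\|_2\le\tfrac12\|p-\bar m\|_2+O(\epsilon n^{-5/2}).
\]
\end{lem}
\begin{proof}
Call a jet \emph{flat} if its non-constant part has $\|\cdot\|_\infty$ norm $O(\theta)$. By \eqref{e:coef}, $\bar m$ and $J\bar m$ are flat. Hence so are $p$ and $Jp$. Shifts fix constants, so by \eqref{e:shift} the jets $Y(\bar m)$ and $Y(p)$ are flat too.

The Taylor coefficients of $\tanh$ and $\tanh'$ at real points are bounded by an absolute constant, because both functions are bounded on the strip $|\operatorname{Im}\zeta|\le1$. They therefore map flat jets to flat jets with $\|\cdot\|_\infty=O(1)$. Moreover, for flat $Y,Y'$,
\begin{equation}\label{e:tanh}
\tanh Y-\tanh Y'=G\cdot(Y-Y'),\qquad G=\int_0^1\tanh'\big(Y'+s(Y-Y')\big)\,ds,
\end{equation}
where $G$ is flat and $\|G\|_\infty=O(1)$.

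\emph{The residual at $\bar m$.} Consider the Taylor polynomials of the functions $m_i(z+sJ_i)$ and $(Jm)_i(z+sJ_i)$. By \eqref{e:coef}, they differ from $S_s\bar m$ and $S_sJ\bar m$ in $\|\cdot\|_\infty$ by at most $\sum_{l>k}R^l(\theta+\sigma)^l\le\epsilon/n^3$. Take Taylor polynomials in Lemma~\ref{l:flip} and apply \eqref{e:tanh}. This gives $\|\Psi(\bar m)\|_\infty=O(\epsilon/n^3)$, and so $\|\Psi(\bar m)\|_2=O(\epsilon n^{-5/2})$.

\emph{Linearization.} Let $v=p-\bar m$. Error terms in the following identities are measured in $\|\cdot\|_2$. By \eqref{e:shift},
\[
Y(p)-Y(\bar m)=Jv+O(\theta\|v\|_2).
\]
In particular, the constant terms of $Y(p)$ and $Y(\bar m)$ differ by $O(\theta)$. For these two jets, the multiplier $G$ in \eqref{e:tanh} is thus within $O(\theta)$ of the diagonal of $\Gamma_p$ in $\|\cdot\|_\infty$. Hence
\[
T(p)-T(\bar m)=\Gamma_pJv+O(\theta\|v\|_2).
\]
The sum over $\pm$ in $\Psi$ changes by $O(\theta\|v\|_2)$ between $\bar m$ and $p$. Indeed, the change in $T$ is multiplied by $(S_{\pm1}-I)\bar m$, whose $\|\cdot\|_\infty$ norm is $O(\theta)$. The change in $(S_{\pm1}-I)p$ is $O(\theta\|v\|_2)$, and it is multiplied by a jet with $\|\cdot\|_\infty=O(1)$. Altogether,
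\[
\Psi(p)=\Psi(\bar m)+(I-\Gamma_pJ)v+O(\theta\|v\|_2).
\]
Multiplying by \eqref{e:res} gives $\|\mathcal N(p)-\bar m\|_2=O(\theta\|v\|_2+\epsilon n^{-5/2})$, and $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
First let $r=0$. For $t\in[0,1]$ the matrix $tJ$ satisfies \eqref{e:sub}. Let $\bar m_t$ be its jet of magnetizations and $F(t)$ its log-partition function. Both are explicit at $t=0$.

Put $\varphi(x)=\frac12x^\top Jx$, so that $\max|\varphi|=O(n)$. The derivative of $\E_zx_i$ in $t$ is $\E_z[x_i\varphi]-\E_zx_i\,\E_z\varphi$. Lemma~\ref{l:taylor} gives $\|\partial_t\bar m_t\|_\infty=O(n)$, and therefore $\|\partial_t\bar m_t\|_2=O(n^{3/2})$.

Let $N=\lceil n^3/\epsilon\rceil$. Start from $p_0=\bar m_0$, and obtain $p_j$ from $p_{j-1}$ by one Newton step for the matrix $(j/N)J$. By Lemma~\ref{l:newton} and induction, the errors $e_j=\|p_j-\bar m_{j/N}\|_2$ satisfy
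\[
e_j\le\tfrac12\big(e_{j-1}+O(n^{3/2}/N)\big)+O(\epsilon n^{-5/2}).
\]
So $e_j=O(\epsilon n^{-3/2})$, which also keeps every step within the range of that lemma.

The first Taylor coefficient of $m$ is the covariance matrix. Hence
\[
2F'(t)=\ip{\bar m_t^{[0]}}{J\bar m_t^{[0]}}+\sum_i\ip{J_i}{(\bar m_t)_i^{[1]}} .
\]
Substituting $p_j$ gives $F'(j/N)$ within $O(\sqrt n\,e_j(1+\sigma/\theta))=O(\epsilon/n)$. As $F''=\Var\varphi=O(n^2)$, a Riemann sum gives $F(1)$ within $O(\epsilon/n)$. The running time is $Nn^{O(k)}=(n/\epsilon)^{O(1/\delta)}$.

For general $r$, let $L=VV^\top$, with $V\in\R^{n\times r}$, be the part of $J$ with eigenvalues above $1-\kappa$. Since $1-\kappa\ge\frac12$, we have $L\preceq2J^2$, and so $0\le L_{ii}\le2\sigma^2$. The rows of $J-L$ are orthogonal projections of the rows of $J$. Hence the zero-diagonal matrix $B=J-L+\operatorname{diag}L$ satisfies \eqref{e:sub}, with $\kappa/2$ and $\beta+1$ in place of $\kappa$ and $\beta$.

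Let $\Omega=\frac1n\mathbb Z\cap[-2n,2n]$. By Poisson summation and the Gaussian tail bound,
\[
\frac1{n\sqrt{2\pi}}\sum_{u\in\Omega}e^{-(u-s)^2/2}=1+O(e^{-n})\qquad\text{for }|s|\le n .
\]
Apply this to each coordinate of $V^\top x$, noting that $|V^\top x|\le\sqrt{\beta n}\le n$. Since $x^\top Jx=x^\top Bx+|V^\top x|^2-\tr L$,
\[
\Z(J,h)=\big(1+O(re^{-n})\big)\,\frac{e^{-\tr L/2}}{(n\sqrt{2\pi})^r}\sum_{u\in\Omega^r}e^{-|u|^2/2}\,\Z(B,h+Vu).
\]
Here $re^{-n}\le\epsilon$. The sum has $n^{O(r)}$ positive terms, and each is covered by the case $r=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rank}]
We have $\|J\|\le J'$ and $|J_i|\le n^{-\delta}$. Take $\kappa=\frac12$. We bound $r$ by the local-to-global argument of \citet{BRS11}. Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue above $\frac12$. Let $G_{ij}=\Pi_{ij}^2/\sqrt{\Pi_{ii}\Pi_{jj}}$, with $0/0=0$. Then $G\succeq0$, $\tr G=r$ and $\|G\|_F^2\le\|\Pi\|_F^2=r$. By $\ip J\Pi\ge r/2$ and Cauchy--Schwarz,
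\[
\Big(\frac r{2J'}\Big)^2\le\Big(\sum_{i,j}A_{ij}|\Pi_{ij}|\Big)^2\le\ip AG\sum_{i,j}A_{ij}\sqrt{\Pi_{ii}\Pi_{jj}}\le r\ip AG .
\]
With $\tau=1/(8J'^2)$, this gives $2\tau r\le\ip AG\le\tau r+\sqrt{r\rank(\tau)}$. So $r\le\rank(\tau)/\tau^2$.
\end{proof}

\subsection{Optimality of the exponents}

We reduce from $k$-Clique. Under the Exponential Time Hypothesis, it has no algorithm with running time $g(k)N^{o(k)}$ on $N$-vertex graphs \citep{CHKX06}. Nearly critical Curie--Weiss blocks have been used to encode two phases each; see \citet{GSV26}. We use exactly critical blocks. Their magnetization is almost free over a polynomial range, so one block can name a vertex while adding only $O(1)$ to $K$.

\begin{proof}[Proof of Theorem~\ref{t:hard}]
For a finite set $E=\{e_1<\dots<e_s\}$ and $y\in\{-1,1\}^{s-1}$, let
\[
P_E(t,y)=-t^2+(e_1+e_s)t-\frac{e_1^2+e_s^2}2+\sum_{j<s}y_j(e_{j+1}-e_j)\Big(t-\frac{e_j+e_{j+1}}2\Big).
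\]
For the best choice of signs the sum telescopes, so $\max_yP_E(t,y)=-\operatorname{dist}(t,E)^2$.

Take a graph on $[N]$ with at least one edge, where $N$ is large and even and $2\le k\le N$. Create $k$ blocks of $M=N^{60}$ spins, with sums $S_1,\dots,S_k$, and put $t_a=S_a/N^{44}$. The \emph{constraints} are
\[
t_a\in[N]\quad\text{for all }a,\qquad\qquad t_a+Nt_b\in\{v+Nv':vv'\text{ is an edge}\}\quad\text{for all }a<b .
\]
For each constraint $t\in E$, introduce fresh spins $y$. The energy is
\[
f=\sum_a\frac{S_a^2}{2M}+N^7\sum_{\text{constraints}}P_E(t,y).
\]
Up to a known constant, this is an Ising model with fields. There are at most $N^2$ constraints and $N^4$ fresh spins, so $n\le2N^{61}$.

The first sum gives a matrix with $k$ eigenvalues $1-1/M$ and no other positive ones. Its squared Frobenius norm is at most $k$, and its rows have norm at most $M^{-1/2}$. In each constraint, the linear form $t$ has norm at most $2N^{-13}$, and the gaps of $E$ sum to at most $N^2$. So the second sum contributes a matrix of Frobenius norm $O(N^7\cdot N^2\cdot N^{-11})=O(N^{-2})$. Consequently $K\le k+1$, $r=k$, $\|J\|\le2$ and $\max_i|J_i|\le n^{-1/32}$.

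Let $\nu(S)$ be the number of configurations of a block with sum $S$. The entropy of a spin with mean $\mu$ lies between $\log2-\mu^2/2-\mu^4$ and $\log2-\mu^2/2$. The usual entropy bounds on binomial coefficients then give, for even $S$ with $|S|\le M$,
\[
\frac{2^Me^{-S^4/M^3}}{M+1}\le\nu(S)\,e^{S^2/(2M)}\le2^M .
\]
If $v_1,\dots,v_k$ is a clique, take $S_a=v_aN^{44}\le M^{3/4}$ and the best $y$. This shows that $\log\Z\ge kM\log2-O(N\log N)$.

Conversely, suppose all constraints hold up to distance less than $1/(4N)$. Round each $t_a$ to $v_a\in[N]$. Then $v_a+Nv_b$ is at distance less than $1$ from its constraint set, and so belongs to it. The $v_a$ therefore form a clique. Hence, if there is no clique, the second sum in $f$ is always at most $-N^5/16$, and
\[
\log\Z\le kM\log2+O(N^4)-N^5/16 .
\]
The two cases differ by more than $2n^{1/16}$. Either algorithm in the statement would thus decide $k$-Clique in time $g(k+1)N^{o(k)}$.
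\end{proof}

\section{Discussion on interpreting the results}

Consider a $d$-regular graph with couplings $\pm\beta/d$ and arbitrary fields. Then $K=1+\beta^2n/(2d)$, and every row of $J$ has norm $\beta/\sqrt d$.

\begin{itemize}
\item \emph{High temperature: fixed $\beta<1$.} Here we can take $r=0$. For $d\ge n^{\Omega(1)}$, Theorem~\ref{t:rank} gives inverse polynomial error in polynomial time, as Markov chains do. The relaxations of \citet{R16} give only error $\gamma n$.

\item \emph{At and beyond the transition: fixed $\beta\ge1$.} The same conclusion holds for every graph with $d=\Omega(n)$, and for every graph of polynomial degree with $\rank(1/(8\beta^2))=O(1)$. Critical points need no special treatment. For an arbitrary $d$-regular graph, Theorem~\ref{t:dense} takes time $\exp(O(n\log(2d)/d))\,\mathrm{poly}(n/\epsilon)$.

\item \emph{Low temperature: $\beta\to\infty$.} Theorem~\ref{t:dense} remains subexponential as long as $\beta=o(\sqrt d)$.
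\end{itemize}

\section{Conclusion}

For dense models, and for low threshold rank models of polynomial degree, the error of variational methods can be removed deterministically at every constant temperature. Under the Exponential Time Hypothesis, the exponent of $n$ in our running times has the optimal order of growth.

Two questions remain open. Theorem~\ref{t:rank} needs polynomially small rows, so it does not cover expanders of bounded degree. Also, our algorithms combine many subproblems, and we do not know whether a single convex relaxation of comparable size can reach the same accuracy.

\begin{thebibliography}{99}
\bibitem[Augeri(2021)]{A21} F.~Augeri. A transportation approach to the mean-field approximation. \emph{Probab. Theory Related Fields}, 2021.
\bibitem[Barak et~al.(2011)]{BRS11} B.~Barak, P.~Raghavendra, and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. \emph{FOCS}, 2011.
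\bibitem[Barron(1993)]{B93} A.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 1993.
\bibitem[Boudou et~al.(2006)]{BCDP06} A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 2006.
\bibitem[Callen(1963)]{C63} H.~Callen. A note on Green functions and the Ising model. \emph{Physics Letters}, 1963.
\bibitem[Chen et~al.(2006)]{CHKX06} J.~Chen, X.~Huang, I.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. System Sci.}, 2006.
\bibitem[Eldan(2020)]{E20} R.~Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields}, 2020.
\bibitem[Galanis et~al.(2026)]{GSV26} A.~Galanis, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. Critical window for approximate counting in dense Ising models. arXiv:2603.21406, 2026.
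\bibitem[G\"otze et~al.(2019)]{GSS19} F.~G\"otze, H.~Sambale, and A.~Sinulis. Higher order concentration for functions of weakly dependent random variables. \emph{Electron. J. Probab.}, 2019.
\bibitem[Jain et~al.(2018)]{JKM18} V.~Jain, F.~Koehler, and E.~Mossel. The mean-field approximation: information inequalities, algorithms, and complexity. \emph{COLT}, 2018.
\bibitem[Jain et~al.(2019)]{JKR19} V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. \emph{STOC}, 2019.
\bibitem[Koehler et~al.(2022)]{KLR22} F.~Koehler, H.~Lee, and A.~Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. \emph{COLT}, 2022.
\bibitem[Narang(2026)]{N26} I.~Narang. The C-3PO framework: algorithms for \#BIS-hard problems on graphs with low threshold rank or high girth. arXiv:2610.42011, 2026.
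\bibitem[Risteski(2016)]{R16} A.~Risteski. How to calculate partition functions using convex programming hierarchies: provable bounds for variational methods. \emph{COLT}, 2016.
\bibitem[Viola(2009)]{V09} E.~Viola. The sum of $d$ small-bias generators fools polynomials of degree $d$. \emph{Comput. Complexity}, 2009.
\bibitem[Yi(2026)]{Y26} Z.~Yi. Diffuse Gaussian truncation for deterministic approximate counting. arXiv:2609.04079, 2026.
\bibitem[Yin and Zhang(2026)]{YZ26} Y.~Yin and X.~Zhang. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.
\end{thebibliography}

\end{document}
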